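# The Communication Cost of Fault Isolation for Equally Correlated Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor that fails but keeps reporting plausible values can be found only by comparison with other sensors, and comparisons cost communication. This paper determines the cost for a sensor with $m\ge2$ neighbors. Working sensors have Gaussian measurements, independent over time, with a known common correlation $\rho\in(0,1)$. A failed sensor reports independent noise with the same marginal law. The false alarm probability must stay below $\alpha$ whichever neighbors fail. With unlimited samples and arbitrary interactive broadcast protocols, confirming a lone failure with probability tending to one takes $(1+o(1))\log_2(1/\alpha)/c$ bits as $\alpha\to0$, where

$$c=\rho^2\min\Big\{m-1,\ \frac{m}{(1-\rho)(2+m\rho)}\Big\}.$$

The same constant gives upper and lower bounds on online detection delay, which agree to first order at low communication rates. The lower bound rests on a new information inequality for multiparty protocols.

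## 1. Introduction

Several sensors observe a common environment through noise. When one fails, its readings keep their usual distribution but stop following the environment. No sensor can notice this from its own data.

Rajagopal, Nguyen, Ergen and Varaiya [12] detect such faults by having neighbors exchange blocks of samples and track their correlations. They identify two difficulties. One is *confusion*: a lost correlation does not say which of two sensors failed. The other is energy, which they reduce by compressing and quantizing the blocks. Their analysis of energy against delay assumes that neighbors never fail, so the two difficulties are treated separately. We ask the question that joins them: how many bits must be exchanged to establish that one particular sensor has failed?

Call that sensor the suspect. The network must rule out two rival explanations of what it sees. The first is that nothing has failed. The second is that the suspect works and its neighbors have failed. Bits describing the suspect's data are the most efficient evidence against the first explanation, but they are useless against the second. To refute the second, the neighbors must show that they agree with each other.

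We resolve this conflict exactly for a fully connected network of equally correlated Gaussian sensors, when samples are plentiful compared with bits. There are two regimes. In small or strongly correlated networks, our optimal procedure gives almost all the bits to the neighbors. Past an explicit threshold, it gives the suspect a positive share.

Take three sensors with correlation $0.9$, for example. If both neighbors can be trusted, each transmitted bit lowers the false alarm probability asymptotically by a factor $2^{5.79}$. If they cannot, the best factor is $2^{0.81}$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the guarantees. Section 5 proves the lower bounds, and Section 6 gives the procedure. Section 7 treats unequal correlations and dense networks, and Section 8 gives examples.

## 2. Related Work

The model of interacting faults comes from [12] and is developed in [13] and [2]. Those papers take conditionally independent link scores as given and study stopping rules built on them. Here the sensors hold raw measurements, and every bit used to compare them is counted. Decentralized change detection with restricted messages, as in [9], usually assumes that the sensors are independent given the change time. In our problem only their dependence changes. Our stopping rule is the standard Shiryaev rule; see [15].

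Hypothesis testing under a communication constraint goes back to Ahlswede and Csiszár [1] and Han [7]. The closest results concern two parties with correlation $r$:

- Hadar, Liu, Polyanskiy and Shayevitz [6], building on [8], show that an interactive protocol gains at most $r^2$ units of evidence against independence per unit sent.
- Sahasranand and Tyagi [14] find the sharp one-way constants $r^2$ and $r^2/(1-r^2)$ for the two types of error. Our block test is a multiparty version of their scheme.
- Wu and Watanabe [16] prove that Han's exponent is optimal for one-way testing against dependence. They leave multiterminal variants for future work.

Our problem has any number of interacting parties and $2^m$ alternatives, and the true law is not a product. Merging the neighbors into one party does not solve it, since their agreement would then be verified for free. We know of no earlier sharp constant for this problem.

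The new ingredient is Theorem 5.1. Its use of the conditional entropy power inequality follows Oohama's converse for the CEO problem [11]. Two auxiliary lemmas are known in substance and are proved here for completeness. Lemma 2 is the inequality of [6]. Lemma 3 is a form of the improved reverse hypercontractivity of Nakamura and Tsuji [10]; see [4] for such inequalities without symmetry assumptions. Its proof uses a discrete analogue of the time reversal in [3].

## 3. Problem statement

### 3.1. Set-up and assumptions

The sensors are labeled $0,\dots,m$, with $m\ge2$. Logarithms are natural unless marked.

- **Measurements.** Sensor $i$ fails at time $\lambda_i\in\{1,2,\dots,\infty\}$. In period $t$ it observes
$$X_t(i)=\begin{cases}\sqrt\rho\,S_t+\sqrt{1-\rho}\,N_t(i),&t<\lambda_i,\\ N_t(i),&t\ge\lambda_i.\end{cases}$$
All $S_t$ and $N_t(i)$ are independent standard normal variables, and $\rho\in(0,1)$ is known.
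- **Communication.** The network shares a broadcast medium of $R>0$ nats per period, so $\lfloor nR/\log2\rfloor$ bits are sent by the end of period $n$. Earlier bits and public randomness determine who sends the next bit. The bit may also depend on the sender's private randomness and all its measurements so far.
- **Alarms.** The alarm time $\nu_u$ for sensor $u$ is a stopping time of the transmitted bits and the public randomness.

### 3.2. Performance metrics

To evaluate $\nu_u$, give $\lambda_u$ the geometric prior $\mathbb P(\lambda_u>n)=e^{-dn}$, with $d>0$.

*Definition 1 (**False alarm probability**):* $\mathrm{PFA}_u$ is the supremum of $\mathbb P(\nu_u<\lambda_u)$ over all deterministic failure times of the other sensors.

For fixed failure times of the others, let $\mathbb E_\infty$ denote expectation when $u$ never fails. Summing over the values of $\nu_u$ gives

$$\mathbb P(\nu_u<\lambda_u)=\mathbb E_\infty\, e^{-d\nu_u}.\tag{1}$$

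*Definition 2 (**Delay**):* $D_u=\mathbb E[\nu_u-\lambda_u\mid\nu_u\ge\lambda_u]$, computed when no other sensor fails.

*Definition 3 (**Isolation cost**):* Suppose the set of failed sensors is constant and any finite number of samples may be used. Then $B(\alpha,\delta)$ is the least worst-case number of bits in a protocol whose public verdict flags sensor 0

- with probability at least $1-\delta$ when sensor 0 alone has failed, and
- with probability at most $\alpha$ when sensor 0 works, whichever neighbors have failed.

## 4. Bits and Delay for Multiple Sensors

### 4.1. Background

For a single change point with information $q$ per period, the optimal delay is asymptotically $|\log\alpha|/(q+d)$ [15]. We seek the information that a medium of rate $R$ can supply. Define

$$\kappa=\frac{m\rho^2}{(1-\rho)(1+m\rho)},\qquad c=\rho^2\min\Big\{m-1,\ \frac m{(1-\rho)(2+m\rho)}\Big\}.\tag{2}$$

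Section 7 shows that $\kappa$ is the evidence per unit of communication when the neighbors are trusted.

The first term attains the minimum in (2) exactly when $\kappa\ge m-2$. Indeed, both conditions reduce to $m(m-1)\rho^2\ge(m-2)(1+(m-1)\rho)$.

### 4.2. Performance guarantees

*Theorem 4.1:* Let $\alpha\in(0,1)$. Every procedure with $\mathrm{PFA}_u\le\alpha$ satisfies

$$D_u\ge\frac{|\log\alpha|-1-c}{cR+d}-1.$$

*Theorem 4.2:* For every $\varepsilon>0$ there is a family of procedures, indexed by $\alpha$, such that for all sensors $u$ simultaneously, $\mathrm{PFA}_u\le\alpha$ and

$$\limsup_{\alpha\to0}\frac{D_u}{|\log\alpha|}\le\frac{1+\varepsilon}{c\,(1-e^{-2R})/2+d}.$$

Since $(1-e^{-2R})/2\ge R(1-R)$, the two information rates differ by a relative amount of at most $R$, uniformly in $m$ and $\rho$. At low rates, therefore, watching every sensor over one medium costs no more delay, to first order, than watching one.

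*Theorem 4.3:* For every $\delta\in(0,1)$,

$$\frac{1-\delta}c\le\liminf_{\alpha\to0}\frac{B(\alpha,\delta)}{\log_2(1/\alpha)}\le\limsup_{\alpha\to0}\frac{B(\alpha,\delta)}{\log_2(1/\alpha)}\le\frac1c.$$

## 5. Limits of Information Exchange

### 5.1. Information as a function of covariance

Let $X=(X_1,\dots,X_m)$, with $X_i\in\mathbb R^n$, consist of $n$ independent samples of $N(0,\Sigma)$, where $\Sigma\succ0$. Call a finite-valued variable $\Pi$ a *product observation* of $X$ if

$$\mathbb P(\Pi=z\mid X)=\prod_i f_{i,z}(X_i),\qquad 0\le f_{i,z}\le1.\tag{3}$$

Protocol transcripts have this form once the public randomness is fixed.

All auxiliary Gaussian variables below are i.i.d. across samples, jointly Gaussian with $X$, and independent of $\Pi$ given $X$. Covariances are per sample.

For $0\preceq C\preceq\Sigma$, write $X=W+N$ with independent Gaussian terms of covariances $\Sigma-C$ and $C$. Define

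$$F(C)=I(X;\Pi\mid W)=H(\Pi\mid W)-H(\Pi\mid X),\qquad F_i(s)=F(se_ie_i^\top).$$

Any auxiliary $V$ with $\mathrm{Cov}(X\mid V)=C$ has $I(X;\Pi\mid V)=F(C)$, because the law of $X$ given $V$ depends only on $\mathbb E[X\mid V]$. Clearly $F(0)=0$.

*Lemma 1:* Let $M=\mathrm{diag}(s_1,\dots,s_m)$ satisfy $0\preceq M\preceq\Sigma$.

(a) $F$ is continuous. If $0\preceq C\preceq C'$, $E\succeq0$ and $C'+E\preceq\Sigma$, then
$$0\le F(C'+E)-F(C')\le F(C+E)-F(C).$$
In particular, $F$ is concave along positive semidefinite directions.

(b) $F(M)=\sum_iF_i(s_i)$.

(c) For a unit vector $a$ and $0<\delta\le\min_i s_i$,
$$F(M)-F(M-\delta aa^\top)\le\sum_ia_i^2\,[F_i(s_i)-F_i(s_i-\delta)].$$

(d) If all $s_i>0$ and $M\preceq C\preceq C+ww^\top\preceq\Sigma$, then
$$F(C+ww^\top)-F(C)\le\sum_iw_i^2F_i'(s_i),$$
where $F_i'$ is the left derivative.

*Proof:* (a) Realize $X=(\Sigma-C)^{1/2}G+C^{1/2}G'$ with $G,G'$ independent and standard. For bounded continuous $p$, the variable $\mathbb E[p(X)\mid G]$ is $L^1$-continuous in $C$. This extends to bounded measurable $p$ by $L^1$ approximation, since the law of $X$ does not depend on $C$. Taking $p(x)=\mathbb P(\Pi=z\mid X=x)$ proves continuity.

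Next write $X=W+\xi+\zeta+N$, with independent terms of covariances $\Sigma-C'-E$, $E$, $C'-C$ and $C$. The two increments are $I(\xi;\Pi,W)$ and $I(\xi;\Pi,W,\zeta)$, which proves the inequalities. The choice $C'=C+E$ gives midpoint concavity, and hence concavity.

(b) Let $N$ have covariance $M$. Given $W$, its components are independent. By (3) they remain independent given $(W,\Pi)$. Hence $F(M)=\sum_iI(N_i;\Pi\mid W)$, and
$$I(N_i;\Pi\mid W)=I\big(N_i;\Pi\mid W,(N_j)_{j\ne i}\big)=F_i(s_i).$$

(c) Split off from each $N_i$ an independent summand $\xi_i$ of variance $\delta$. The $\xi_i$ are independent given $(W,\Pi)$. Their conditional densities are bounded by multiples of a Gaussian density.

The Shannon–Stam inequality [5] states that $h(\sum a_i\xi_i)\ge\sum a_i^2h(\xi_i)$ for independent vectors with finite entropies and second moments. Unconditionally it holds here with equality. Applying it given $(W,\Pi)$ therefore yields
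$$I\Big(\sum_ia_i\xi_i;\Pi\,\Big|\,W\Big)\le\sum_ia_i^2\,I(\xi_i;\Pi\mid W).$$
The left side is $F(M)-F(M-\delta aa^\top)$. By (b), $I(\xi_i;\Pi\mid W)=F_i(s_i)-F_i(s_i-\delta)$.

(d) Assume $w\neq0$ and put $a=w/|w|$. By (a),
$$F(C+ww^\top)-F(C)\le F(M+ww^\top)-F(M)\le\frac{|w|^2}\delta\,[F(M)-F(M-\delta aa^\top)].$$
Apply (c) and let $\delta\to0$. ∎

### 5.2. Evidence that the neighbors agree

Assume that $\Sigma$ has unit diagonal, and define

$$\Delta=\sum_{i=1}^mI(X_i;\Pi)-I(X;\Pi).$$

Section 5.4 shows that $\Delta$ bounds the evidence against the neighbors having all failed. To estimate it, put $v_i=\Sigma e_i$ and consider the path

$$C_i(t)=\Sigma-(1-t)v_iv_i^\top=t\Sigma+(1-t)C_i(0),\qquad0\le t\le1.$$

Since $C_i(0)=\mathrm{Cov}(X\mid X_i)$, we have $I(X_i;\Pi)=F(\Sigma)-F(C_i(0))$. The functions $F(C_i(\cdot))$ and $F_i$ are continuous and concave, so their increments are the integrals of their derivatives.

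*Lemma 2 ([6]):* For two parties with correlation $r\in(0,1)$, $\Delta\le r^2I(X;\Pi)$.

*Proof:* Put $\sigma=1-r^2$. Then $\Sigma\succeq\sigma e_1e_1^\top$ and $C_1(0)=\sigma e_2e_2^\top$, so $C_1(t)\succeq\sigma\,\mathrm{diag}(t,1-t)$. Integrating Lemma 1(d) gives
$$F(\Sigma)-F_2(\sigma)\le[F_1(\sigma)+r^2F_2(\sigma)]/\sigma.$$
Thus $F_1(\sigma)+F_2(\sigma)\ge\sigma F(\Sigma)$. Finally, $\Delta=F(\Sigma)-F_1(\sigma)-F_2(\sigma)$. ∎

Now let $X$ be the data of $m$ working sensors, so that $\Sigma=(1-\rho)I+\rho\mathbf1\mathbf1^\top$. Let $S$ be their common signal, and let $Y$ be $\sum_iX_i$ scaled to unit variance.

*Theorem 5.1:* For all $m\ge2$ and $\rho\in(0,1)$, every product observation satisfies

$$\Delta\le\frac{(m-1)\rho^2}{1-\rho}\,I(X;\Pi\mid S)\le\frac{m\rho^2}{1-\rho}\,I(X;\Pi\mid Y).\tag{4}$$

If $m=2$ or $(m-1)\rho\ge1$, then also

$$\Delta\le(m-1)\rho^2\,I(X;\Pi).\tag{5}$$

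*Proof:* We cut each path $C_i$ in two. The cut is chosen so that removing all $m$ upper pieces from $\Sigma$ leaves a diagonal matrix.

The eigenvalues of $\Sigma$ are $\ell_1=1-\rho$ and $\ell_2=1+(m-1)\rho$. Define

$$\eta=\frac1{\ell_1+\ell_2},\qquad s=\eta\ell_1\ell_2,\qquad\sigma=\mathrm{Var}\big(X_i\mid(X_j)_{j\ne i}\big)=\frac{\ell_1\ell_2}{1+(m-2)\rho}.$$

We have $\sum_iv_iv_i^\top=\Sigma^2=(\ell_1+\ell_2)\Sigma-\ell_1\ell_2I$. This and direct substitution give

$$\Sigma-\eta\sum_iv_iv_i^\top=sI,\qquad(1-\eta)\sigma=s,\qquad\frac1\sigma-1=\frac{(m-1)\rho^2}{\ell_1\ell_2}.\tag{6}$$

Put $\Phi=\sum_iF_i$. By Lemma 1(b), $\Phi(\ell_1)=I(X;\Pi\mid S)$.

*Upper pieces.* Remove the matrices $\eta v_iv_i^\top$ from $\Sigma$ one after another. By Lemma 1(a), each removal lowers $F$ at least as much as it would if performed first. Therefore

$$\sum_i\big[F(\Sigma)-F(C_i(1-\eta))\big]\le F(\Sigma)-\Phi(s).\tag{7}$$

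*Lower pieces.* We have $\Sigma\succeq\sigma e_ie_i^\top$ and $C_i(0)\succeq\mathrm{Cov}(X\mid X_i,S)=\ell_1(I-e_ie_i^\top)$. Hence
$$C_i(t)\succeq t\sigma\,e_ie_i^\top+(1-t)\ell_1(I-e_ie_i^\top).$$
By Lemma 1(d), for $0<t<1$ the right derivative of $F(C_i(t))$ is at most
$$F_i'(t\sigma)+\rho^2\sum_{j\ne i}F_j'\big((1-t)\ell_1\big).$$
Integrate over $[0,1-\eta]$ and sum over $i$:

$$\sum_i\big[F(C_i(1-\eta))-F(C_i(0))\big]\le\frac{\Phi(s)}\sigma+\frac{(m-1)\rho^2}{\ell_1}\big[\Phi(\ell_1)-\Phi(\eta\ell_1)\big].\tag{8}$$

Adding (7) and (8), and using (6), gives
$$\Delta\le\frac{(m-1)\rho^2}{\ell_1}\Big[\Phi(\ell_1)+\frac{\Phi(s)}{\ell_2}-\Phi\Big(\frac s{\ell_2}\Big)\Big].$$
Since $\Phi$ is concave, $\Phi(0)=0$ and $\ell_2\ge1$, we have $\Phi(s/\ell_2)\ge\Phi(s)/\ell_2$. This proves the first inequality in (4).

For the second, note that $\mathrm{Cov}(X\mid Y)=\ell_1(I-\mathbf1\mathbf1^\top/m)$. Lemma 1(c) with $M=\ell_1I$, $\delta=\ell_1$ and $a=\mathbf1/\sqrt m$ gives $I(X;\Pi\mid Y)\ge\frac{m-1}m\Phi(\ell_1)$.

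For $m=2$, (5) is Lemma 2. Suppose then that $(m-1)\rho\ge1$, and put $J=I(S;\Pi)=F(\Sigma)-\Phi(\ell_1)$. Lemma 1(d) with $M=C=\ell_1I$ and $w=\sqrt\rho\,\mathbf1$ gives
$$J\le\rho\,\Phi'(\ell_1)\le\rho\,\Phi(\ell_1)/\ell_1,$$
that is, $J\le\rho F(\Sigma)$.

Averaging the other factors of (3) given $S$ shows that $\Pi$ is a product observation of the pair $(X_i,S)$. This pair has squared correlation $\rho$, and $I(X_i,S;\Pi)=J+F_i(\ell_1)$. Lemma 2 therefore gives
$$I(X_i;\Pi)\le\rho J+(1+\rho)F_i(\ell_1).$$
Summing over $i$,
$$\Delta\le\rho F(\Sigma)+\big((m-1)\rho-1\big)J\le(m-1)\rho^2F(\Sigma).\qquad∎$$

### 5.3. Evidence that a correlation is lost

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $G,G'\sim\gamma$ consist of independent coordinate pairs, each jointly Gaussian with correlation $r\in(0,1)$. Put $\kappa_r=r^2/(1-r^2)$.

*Lemma 3:* Let $f,g:\mathbb R^n\to[0,1]$ have positive integrals. Let $\mu\propto f\gamma$ and $\mu'\propto g\gamma$ be probability measures, with means $\bar\mu$ and $\bar\mu'$. Then

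$$\log\frac{\gamma(f)\gamma(g)}{\mathbb E f(G)g(G')}\le\kappa_r\big[\mathrm{KL}(\mu\|\gamma)+\mathrm{KL}(\mu'\|\gamma)\big]-\frac{\kappa_r}r\langle\bar\mu,\bar\mu'\rangle.$$

*Proof:* Both sides are continuous under bounded almost everywhere convergence. We may thus assume that $f$ and $g$ are continuous and bounded away from zero.

Construct $U=\phi(G)\sim\mu$ by successive conditional quantile maps in the order $1,\dots,n$. Construct $U'=\psi(G')\sim\mu'$ in the opposite order. Then $\phi_j$ depends on $G_1,\dots,G_j$, and $\psi_j$ depends on $G'_j,\dots,G'_n$. The derivatives $\partial_j\phi_j$ and $\partial_j\psi_j$ are bounded above and away from zero, because the conditional densities are comparable to the Gaussian density.

Condition on $(G_{<j},G'_{>j})$. These two vectors are independent of each other and of $(G_j,G'_j)$, so the conditional means of $U_j$ and $U'_j$ are uncorrelated. The Gaussian covariance identity and the bound $xy\ge1+\log x+\log y$ give
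$$\mathrm{Cov}(U_j,U_j')=\int_0^r\mathbb E_t[\partial_j\phi_j\,\partial_j\psi_j]\,dt\ge r\big(1+\mathbb E\log\partial_j\phi_j+\mathbb E\log\partial_j\psi_j\big).$$
Here $\mathbb E_t$ gives the $j$th pair correlation $t$. By change of variables,
$$\sum_j\mathbb E\log\partial_j\phi_j=h(\mu)-h(\gamma)=\tfrac12(\mathbb E|U|^2-n)-\mathrm{KL}(\mu\|\gamma),$$
and likewise for $\psi$. Hence

$$\mathbb E\langle U,U'\rangle\ge\langle\bar\mu,\bar\mu'\rangle+r\Big[\tfrac12\mathbb E(|U|^2+|U'|^2)-\mathrm{KL}(\mu\|\gamma)-\mathrm{KL}(\mu'\|\gamma)\Big].\tag{9}$$

The density $L$ of $(G,G')$ with respect to $\gamma\otimes\gamma$ satisfies
$$\log L(x,y)=I(G;G')+\frac{\kappa_r}r\langle x,y\rangle-\frac{\kappa_r}2(|x|^2+|y|^2).$$
The left side of the lemma equals $-\log\iint L\,d\mu\,d\mu'$. By the Donsker–Varadhan inequality, this is at most $I(U;U')-\mathbb E\log L(U,U')$. Now use $I(U;U')\le I(G;G')$ and (9). ∎

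### 5.4. Combining the two explanations

Let $X_0$ be the suspect's data and $X$ the neighbors' data. Consider three laws:

- $Q$: only the suspect has failed.
- $P_0$: the suspect works and every neighbor has failed.
- $P_1$: every sensor works.

*Theorem 5.2:* There is a weight $\omega\in[0,1]$, depending only on $m$ and $\rho$, such that the transcript $\Pi$ of every finite deterministic protocol satisfies

$$\omega K_0+(1-\omega)K_1\le c\,H_Q(\Pi),\qquad K_j=\mathrm{KL}(Q_\Pi\|P_{j,\Pi}).$$

*Proof:* All information quantities are computed under $Q$. Each event $\{\Pi=z\}$ is a box $A_{0,z}\times\dots\times A_{m,z}$. Since $X_0$ and $X$ are independent, $\Pi$ is a product observation of $X$, and

$$I(X_0;\Pi)+I(X;\Pi)\le H(\Pi).\tag{10}$$

Under $P_0$ all sensors are independent, so $P_0(\Pi=z)=\prod_i\gamma(A_{i,z})$. The $Q$-law of $X_i$ given $z$ is supported on $A_{i,z}$, so its divergence from $\gamma$ is at least $-\log\gamma(A_{i,z})$. Averaging over $z$ and using (10),

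$$K_0\le\sum_{i=0}^mI(X_i;\Pi)-H(\Pi)\le\Delta.\tag{11}$$

Under both $Q$ and $P_1$, the data $X_0$ and $X$ are independent given $Y$, and $X$ has the same law. Under $P_1$, the pair $(X_0,Y)$ has squared correlation $r^2=m\rho^2/(1+(m-1)\rho)$, for which $\kappa_r=\kappa$.

Apply Lemma 3 with $f=\mathbf 1_{A_{0,z}}$ and $g(y)=\mathbb P(X\in\prod_{i\ge1}A_{i,z}\mid Y=y)$, and average over $z\sim Q_\Pi$. Under $Q$, the variables $X_0$ and $Y$ are independent given $\Pi$. The inner product of their conditional means therefore averages to $\mathbb E_Q\langle X_0,Y\rangle=0$. Thus

$$K_1\le\kappa\,[I(X_0;\Pi)+I(Y;\Pi)].\tag{12}$$

We have $(1+m\rho)\kappa=m\rho^2/(1-\rho)$ and $I(X;\Pi\mid Y)+I(Y;\Pi)=I(X;\Pi)$. So (4) and (10)–(12) give
$$K_0+(1+m\rho)K_1\le\frac{m\rho^2}{1-\rho}H(\Pi).$$
If $\kappa<m-2$, this proves the theorem with $\omega=1/(2+m\rho)$.

If $\kappa\ge m-2$, then either $m=2$, or $m\geq3$ and $\rho/(1-\rho)>\kappa\ge1$. In the latter case $(m-1)\rho>1$. Hence (5) applies, and (11) proves the theorem with $\omega=1$. ∎

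*Proof of Theorem 4.1:* Take $u=0$ and fix $k\le n$. Use the three laws above, with the indicated failures occurring at time $k$. Let $\mathcal F$ be generated by all protocol randomness and the measurements before $k$. These have the same law in all three cases.

Let $\tau=\min(\nu_0,n)$, and let $\Pi$ be the bits sent in periods $k,\dots,\tau$. Given $\mathcal F$, this is the transcript of a finite deterministic protocol. Because $\tau$ is a stopping time of the bits and public randomness, $\Pi$ determines $\tau$ and its values form a prefix-free set. Therefore
$$H_Q(\Pi\mid\mathcal F)\le R\,a_k+\log2,\qquad a_k=\mathbb E_Q(\nu_0-k+1)^+.$$

By (1), $\mathbb E_{P_j}e^{-d\tau}\le\alpha+e^{-dn}$ for $j=0,1$. By Donsker–Varadhan, the divergence between the $Q$-law and the $P_j$-law of $(\mathcal F,\Pi)$ is at least
$$-d\,\mathbb E_Q\tau-\log(\alpha+e^{-dn}).$$
Apply Theorem 5.2 given $\mathcal F$, use $\mathbb E_Q\tau\le k-1+a_k$, and let $n\to\infty$. This yields
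$$(cR+d)\,a_k\ge|\log\alpha|-d(k-1)-c\log2.$$
Average over $k$ with the prior. The theorem follows from $d\,\mathbb E(\lambda_0-1)=d/(e^d-1)\le1$ and $D_0+1\ge\mathbb E(\nu_0-\lambda_0+1)^+$. ∎

*Remark.* Suppose false alarms are instead averaged over independent geometric failure times of all sensors, as in [12]. Then $\alpha\ge\mathbb E_{P_1}e^{-(m+1)d\nu_0}$ and $\alpha\ge\mathbb P(\lambda_0=k)^m\,\mathbb E_{P_0}e^{-d\nu_0}$. The same proof gives
$$D_0\ge\frac{|\log\alpha|-O(1)}{cR+(m+1)d}$$
as $\alpha\to0$. So the coefficient $c$ in the lower bound does not depend on our worst-case definition of false alarm.

## 6. The Detection Algorithm

### 6.1. A test for one block

In this subsection the working sensors may have any correlation matrix $\Gamma\succ0$. Failed sensors still report independent standard normal values.

Let $\Gamma^*$ be the covariance when only sensor 0 has failed. For $A\subseteq\{1,\dots,m\}$, let $\Gamma^A$ be the covariance when exactly the sensors in $\{0\}\cup A$ work. For a probability vector $x=(x_0,\dots,x_m)$, define

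$$c_i(A)=\big(\Gamma^*(\Gamma^A)^{-1}\Gamma^*\big)_{ii}-1,\qquad\mathcal E(x)=\min_A\sum_ix_ic_i(A).$$

*Lemma 4:* Let $0<q<\mathcal E(x)(1-e^{-2R})/2$. For some $R'<R$ and all large $T$, there is a test on $T$ periods that uses at most $R'T/\log 2$ bits and has two properties.

- If sensor 0 alone is failed throughout the block, it is flagged with probability tending to one.
- If sensor 0 works throughout the block, it is flagged with probability at most $e^{-qT}$, whatever the other failure times.

*Proof:* Choose $\beta>0$ and $R''<R'<R$ with $\beta^2<1-e^{-2R''}$ and $\beta^2\mathcal E(x)/2>q$. Fix a large integer $K$ and a small $\epsilon>0$. Divide the block into $K$ rounds of $n=\lfloor T/K\rfloor$ periods. In each round, give every sensor $i$ with $x_i>0$ its own segment of $n_i=\lfloor x_in\rfloor$ periods.

For its segment, sensor $i$ uses a codebook of $\lceil e^{R''n_i}\rceil$ unit vectors. It broadcasts the index of a codeword $b$ with
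$$|\langle b,X_i\rangle-\beta\sqrt{n_i}|\le\epsilon\sqrt{n_i},$$
or the first index if there is none.

Some codebook contains such a word with probability tending to one. Indeed, a uniform unit vector has inner product within $\epsilon/2$ of $\beta$ with a given unit vector with probability at least $(1-\beta^2)^{n_i/2}e^{-o(n_i)}$. Since $|X_i|/\sqrt{n_i}\to1$ and $e^{2R''}(1-\beta^2)>1$, a random codebook succeeds.

Every sensor $j$, including $i$, computes $Z_j=\langle b,X_j\rangle$ on the segment. It replies with one bit saying whether
$$|Z_j-\Gamma^*_{ij}\beta\sqrt{n_i}|\le2\epsilon\sqrt{n_i}.$$
The test flags sensor 0 if every reply in every round is yes. It uses at most $R''T/\log2+O(1)$ bits.

If only sensor 0 has failed, then given $X_i$ the variable $Z_j$ is normal with mean $\Gamma^*_{ij}Z_i$ and variance at most one. This proves the first property.

Now consider a round with constant covariance $\Gamma^A$. The word $b$ depends only on $X_i$. So given $X_i$, the vector $Z$ has the law of $N(0,\Gamma^A)$ conditioned on its $i$th coordinate, and
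$$Z^\top(\Gamma^A)^{-1}Z-Z_i^2\sim\chi^2_m.$$
If all replies are yes, this variable is at least $n_i(\beta^2c_i(A)-C\epsilon)$, where $C$ depends only on $\Gamma$. The segments are independent, so the round passes with probability at most
$$\exp\{-n(\beta^2\mathcal E(x)-C\epsilon)/2+o(n)\}.$$
The rounds are also independent, and at most $m$ of them contain a failure time. Choosing $K$ and $\epsilon$ with $(1-m/K)(\beta^2\mathcal E(x)-C\epsilon)/2>q$ completes the proof. ∎

### 6.2. Who should transmit

Return to equal correlations. Give the suspect the share

$$x_0=1-\frac c{(m-1)\rho^2},\tag{13}$$

and divide the rest equally among its neighbors. The share $x_0$ is zero exactly when $\kappa\ge m-2$. In that case the suspect sends no codewords.

*Lemma 5:* With these shares, $\mathcal E(x)=c$.

*Proof:* Let $l=|A|$ and $g_l=l/[(1-\rho)(1+l\rho)]$. The working block of $\Gamma^A$ has inverse $\frac1{1-\rho}\big(I-\frac\rho{1+l\rho}\mathbf1\mathbf1^\top\big)$. Substitution gives

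$$\frac{c_i(A)}{\rho^2}=\begin{cases}g_l,&i=0,\\ m-l+1+\rho^2g_l,&i\in A,\\ m-l-1+g_l,&\text{otherwise.}\end{cases}$$

Thus $\sum_ix_ic_i(A)$ equals

$$e(l)=\rho^2x_0g_l+\rho^2(1-x_0)\Big[m-l-1+\frac{2l}m+g_l\Big(1-\frac{(1-\rho^2)l}m\Big)\Big].$$

On $[0,m]$, the function $g_l$ is increasing and concave. Its product with a positive decreasing affine function is therefore concave. Hence $e$ is concave, and its minimum is at an endpoint:
$$e(0)=(1-x_0)(m-1)\rho^2=c,\qquad e(m)=x_0\kappa+(1-x_0)\rho^2(1+\kappa).$$
For any $x_0$, these formulas give $e(0)+(1+m\rho)e(m)=m\rho^2/(1-\rho)$. By (2), this is at least $(2+m\rho)c$. So $e(m)\ge c$. ∎

*Proof of Theorem 4.3:* For the upper bound, use Lemmas 4 and 5 with $T=\lceil|\log\alpha|/q\rceil$. The upper limit is then at most $R/q$. Let $q\uparrow c(1-e^{-2R})/2$, and then let $R\to0$.

For the lower bound, data processing shows that the divergence of transcript and randomness is at least $(1-\delta)|\log\alpha|-\log2$ against each of $P_0$ and $P_1$. Theorem 5.2, applied given the randomness, bounds a weighted average of the two divergences by $cB(\alpha,\delta)\log2$. ∎

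### 6.3. Online detection for all sensors

Fix $0<q<q'<c(1-e^{-2R})/2$. Table I describes the procedure. For large $T$, its messages fit into one block.

| Step | Performed during block $j+1$, on the data of block $j$ |
|---|---|
| (a) Select | Each sensor broadcasts the signs of its first $\lceil\sqrt T\rceil$ samples. The suspect is a sensor with the fewest sign agreements. |
| (b) Test | Run Lemma 4 for that suspect on the remaining samples, with exponent $q'$ and shares (13). Set $V_j(u)=1$ if $u$ is selected and flagged, and $0$ otherwise. |
| (c) Update | Set $L_j(u)=\frac12(1+e^{qT}V_j(u))$ and $\Lambda_j(u)=e^{dT}(\Lambda_{j-1}(u)+1-e^{-dT})L_j(u)$, starting from $\Lambda_0(u)=0$. |
| (d) Alarm | At the first $j$ with $\Lambda_j(u)\ge1/\alpha$, set $\nu_u=(j+1)T$. |

TABLE I. Fault isolation over a shared medium.

*Proof of Theorem 4.2:* Suppose $u$ never fails, and fix the other failure times. The blocks are independent, and $\mathbb E L_j(u)\le1$ for large $T$. Hence $e^{-djT}(\Lambda_j(u)+1)$ is a nonnegative supermartingale starting at 1. Optional stopping gives $\mathbb E_\infty e^{-d\nu_u}\le\alpha$. By (1), $\mathrm{PFA}_u\le\alpha$.

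Now suppose that only $u$ fails, and let $j_0$ be the first block lying entirely after the failure. Sensor $u$ then has $m/2$ expected sign agreements per sample. Every other sensor has strictly more, because $m\ge2$ and $\rho>0$. So for $j\ge j_0$, $\mathbb P(V_j(u)=1)\to1$ as $T\to\infty$. Also,
$$\log\Lambda_j(u)\ge\log(1-e^{-dT})+\sum_{i=j_0}^j\big(dT+\log L_i(u)\big).$$
The summands are i.i.d. and bounded, with mean $T(q+d-o(1))$ as $T\to\infty$. For fixed large $T$, Wald's identity gives, uniformly in $k$,
$$\mathbb E[(\nu_u-k)^+\mid\lambda_u=k]\le\frac{|\log\alpha|}{q+d-o(1)}+C_T,$$
with $C_T$ independent of $\alpha$. Average over $k$ and divide by $\mathbb P(\nu_u\ge\lambda_u)\ge1-\alpha$. Taking $q$ close to its upper limit and $T$ large finishes the proof. ∎

## 7. Communication, delay and density

The tradeoff analysis in [12] uses trusted neighbors placed at random around a sensor. We now treat both features in our model. All statements in this section concern sensor 0.

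*Theorem 7.1:* Let the working sensors have any correlation matrix $\Gamma\succ0$ with $\kappa(\Gamma)=(\Gamma^{-1})_{00}-1>0$. Suppose false alarms are constrained only when no neighbor fails. Then Theorems 4.1–4.3 hold with $c$ replaced by $\kappa(\Gamma)$.

*Proof:* Let $Y$ be the best linear predictor of $X_0$ from the neighbors, scaled to unit variance. Its correlation $r$ with $X_0$ satisfies $\kappa_r=\kappa(\Gamma)$. The proof of (12) gives $K_1\le\kappa(\Gamma)H_Q(\Pi)$, which replaces Theorem 5.2 in the lower bounds.

For the upper bounds, always select sensor 0 and take $x_0=1$. Only $A=\{1,\dots,m\}$ needs to be considered in Lemma 4, and $c_0(A)=\kappa(\Gamma)$. ∎

Next let a working sensor at position $p$ observe $\sqrt\rho\,S_t(p)$ plus independent Gaussian noise of variance $1-\rho$. The fields $S_t$ are i.i.d., centered, Gaussian and mean-square continuous, with unit variance. The neighbors form a homogeneous Poisson process in a fixed disk centered at sensor 0. Their positions and the covariance are known, and they may fail as in Definition 1.

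*Theorem 7.2:* For every placement, Theorem 4.1 holds with $c$ replaced by $\rho/(1-\rho)$. For every $0<c'<\rho/(1-\rho)$, Theorem 4.2 holds with $c$ replaced by $c'$, with probability tending to one as the density grows.

*Proof:* The noise of sensor 0 cannot be predicted, so $\kappa(\Gamma)\le\rho/(1-\rho)$. The bound $K_1\le\kappa(\Gamma)H_Q(\Pi)$ then gives the first claim.

The constant in (2) tends to $\rho/(1-\rho)$ as $m\to\infty$. Fix $m$ for which it exceeds $c'$, and use only the $m$ nearest neighbors. As the density grows, the correlation matrix of these sensors and sensor 0 converges in probability to the equally correlated one. Each $c_i(A)$ is continuous in $\Gamma$, so Lemma 5 gives $\mathcal E(x)>c'$ with probability tending to one. Apply Table I with sensor 0 always selected. ∎

In a dense network, then, the evidence per unit of communication at low rates approaches the signal-to-noise ratio of the suspect itself, whether or not its neighbors can be trusted.

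## 8. Examples

Table II evaluates (2) and (13).

| $\rho$ | $m$ | Trusted neighbors, $\kappa$ | Fallible neighbors, $c$ | Suspect's share, $x_0$ |
|---|---|---|---|---|
| 0.5 | 2 | 0.50 | 0.25 | 0 |
| 0.5 | 4 | 0.67 | 0.50 | 0.33 |
| 0.5 | 20 | 0.91 | 0.83 | 0.82 |
| 0.9 | 2 | 5.79 | 0.81 | 0 |
| 0.9 | 4 | 7.04 | 2.43 | 0 |
| 0.9 | 20 | 8.53 | 8.10 | 0.47 |

TABLE II. Asymptotic bits of evidence per transmitted bit.

Better sensors alone do not remove the cost of confusion. For fixed $m$ and $\rho\to1$, we have $\kappa\to\infty$ but $c\to m-1$. More neighbors do remove it: once $\kappa<m-2$, the ratio $\kappa/c$ equals $1+1/(1+m\rho)$.

The one-bit replies also matter. Suppose instead that every sensor broadcasts $k$ bits computed from its own data alone, as when quantized blocks are exchanged. Then $K_0$ is the sum of the entropies of the neighbors' messages minus their joint entropy, which is at most $(m-1)k\log2$. A verdict based only on those $(m+1)k$ bits gains less than one bit of evidence per bit sent. In the last row of Table II, the optimum is 8.10.

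## 9. Discussion and Conclusions

For equally correlated Gaussian sensors, we found the leading constant in the number of bits needed to isolate a fault. Of the $2^m$ ways in which the suspect could be innocent, only the two extreme ones determine the answer. The optimal procedure divides the medium between refuting these two, and Theorem 5.1 shows that no multiparty interaction does better.

The results have limits. The delay bounds match only as $R\to0$, and we have not determined the optimal delay at a fixed positive rate. Delay is measured for a lone failure, although false alarms are controlled under every failure pattern. With unequal correlations, we have sharp constants only for trusted neighbors or in the dense limit. Finally, the procedure uses long blocks and unstructured codebooks, so its performance at moderate $\alpha$ remains to be studied.
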